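# A SHORT PROOF OF THE RANDOM SAMPLING THEOREM FOR MULTIVARIATE TRIGONOMETRIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bass and Gröchenig proved that $r$ independent, uniformly distributed points in the unit cube satisfy a sampling inequality for the trigonometric polynomials of degree $M$ in $d$ variables, except with a probability that is exponentially small in $r$. We derive this theorem, with explicit constants, by applying Jensen's inequality to the probability density $|p|^2$ of a normalized polynomial $p$. The proof is self-contained and uses no nets, no estimates of matrix norms, and no quoted concentration inequality. It extends to finite-dimensional spaces of continuous functions on a compact set, sampled from a measure of full support.

## 1. INTRODUCTION

A standard way to recover a function from scattered samples is to fit a trigonometric polynomial by least squares. The stability of this procedure is governed by the condition number of a Toeplitz-like matrix built from the sampling points. In several variables this number is hard to estimate for a given set of points. Bass and Gröchenig [2] showed that for random points it is close to $1$ with high probability once there are enough samples.

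The difficulty in their theorem is that one inequality must hold for all polynomials at once. Three ways of obtaining this uniformity are in use.

(a) *Metric entropy.* The original proof [2, Section 5] chains Bernstein's inequality along a sequence of nets in the unit ball of the space.

(b) *Entrywise estimates.* Gröchenig, Pötscher, and Rauhut [9, Theorem 3.1 and Corollary 3.3] bound the norm of the error matrix by Schur's test, take a union bound over its entries, split each entry into real and imaginary parts, and apply Bernstein's inequality to each part. This is the simplest earlier proof that we know. For a space of dimension $D$ it requires on the order of $D^2\log D$ samples.

(c) *Random matrix theory.* The order $D\log D$ is obtained in [9, Section 4] by a combinatorial analysis of moments. It also follows from matrix concentration inequalities [1, 13], whose standard proofs rest on the Golden–Thompson inequality or on Lieb's concavity theorem. See [3, 7] for their use in sampling and [8] for a recent survey.

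Our purpose is to show that the uniformity comes from a single application of Jensen's inequality. The sampling error of a normalized polynomial $p$ is the average, with respect to the density $|p|^2$, of one real random function that does not depend on $p$. It then suffices to study this function at one point.

**Description of Results.** For an integer $M\ge 0$ let $I_M=[-M,M]^d\cap\mathbb Z^d$, and let $\mathcal P_M$ consist of the functions

$$p(x)=\sum_{k\in I_M}a_ke^{2\pi i k\cdot x},\qquad a_k\in\mathbb C,$$

with the norm of $L^2([0,1]^d)$. We write

$$D=\#I_M=(2M+1)^d,\qquad L=\#I_{2M}=(4M+1)^d .$$

Points $x_1,\dots,x_r$ determine the Vandermonde-like matrix $\mathcal U_{jk}=e^{2\pi ik\cdot x_j}$ and the Toeplitz-like matrix $\mathcal T=\mathcal U^*\mathcal U$. The condition number $\kappa$ of a matrix is its largest singular value divided by its smallest.

**Theorem 1.1.** *Let $x_1,\dots,x_r$ be independent and uniformly distributed on $[0,1]^d$, and let $0<\mu<1$. With probability at least*

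$$1-2D\exp\Big(-\frac{r\mu^2}{4L}\Big)$$

*we have*

$$(1-\mu)r\|p\|_2^2\le\sum_{j=1}^r|p(x_j)|^2\le(1+\mu)r\|p\|_2^2\qquad\text{for all }p\in\mathcal P_M. \tag{1}$$

*On this event $\kappa(\mathcal T)\le\frac{1+\mu}{1-\mu}$ and $\kappa(\mathcal U)\le\big(\frac{1+\mu}{1-\mu}\big)^{1/2}$.*

Since $\mu^2\ge\mu^2/(1+\mu)$, the probability is at least $1-Ae^{-Br\mu^2/(1+\mu)}$ with $A=2D$ and $B=1/(4L)$. These constants depend only on $M$ and $d$, so Theorem 1.1 contains the main theorem of Bass and Gröchenig [2, Theorem 1.2] in full.

For $0<\delta<1$, the theorem gives (1) with probability at least $1-\delta$ whenever

$$r\ge 4L\mu^{-2}\log(2D/\delta).$$

Here $L\le\min(2^dD,\,D^{3/2})$. Thus the argument improves on the order given by (b), and for fixed $d$ it reaches the order $D\log D$. The methods in (c) remain sharper for large $d$, because they avoid the factor $2^d$.

The individual devices in the proof are known. Random Toeplitz matrices are estimated through their symbols by Meckes [10], among others. Integrating the exponential of a random trigonometric polynomial goes back to Salem and Zygmund [12]. Jensen's inequality is applied to symbols of operators by Berezin [5]. It also underlies the PAC-Bayesian bounds for Gram matrices of Catoni [6], Oliveira [11], and Zhivotovskiy [14], where the densities live on the space of coefficients. Our estimate of an exponential moment is the usual first step toward Bernstein's inequality [4]. What appears to be new is their combination for random sampling, with $|p|^2$ itself as the density.

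Section 2 records three elementary facts, and Section 3 proves Theorem 1.1. Section 4, which is not needed for that proof, treats the maximal inequality and the universal sampling theorem of [2] by the same argument.

## 2. SAMPLING OF TRIGONOMETRIC POLYNOMIALS

Integrals in this section and the next are taken over $[0,1]^d$. Let

$$K(x)=\sum_{k\in I_{2M}\setminus\{0\}}e^{2\pi ik\cdot x}$$

be the Dirichlet kernel of degree $2M$ without its constant term.

**Lemma 2.1.** *The kernel $K$ is real-valued, and*

$$\int K=0,\qquad \int K^2\le L,\qquad |K|\le L. \tag{2}$$

*For all $p\in\mathcal P_M$ and all $x$,*

$$|p(x)|^2\le D\|p\|_2^2, \tag{3}$$

$$|p(x)|^2-\|p\|_2^2=\int K(x-y)\,|p(y)|^2\,dy. \tag{4}$$

*Proof.* The kernel is a sum of $L-1$ orthonormal exponentials whose frequencies are nonzero and symmetric about $0$. Hence it is real and satisfies (2). Inequality (3) is the Cauchy–Schwarz inequality. Finally, $|p|^2$ has frequencies in $I_{2M}$ and constant term $\|p\|_2^2$. Convolution with $K$ deletes this term and keeps the others, which is (4). ∎

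## 3. ESTIMATES OF THE CONDITION NUMBER

*Proof of Theorem 1.1.* Set

$$W(y)=\sum_{j=1}^rK(x_j-y),\qquad t=\frac{\mu}{2L}.$$

**Step 1: Jensen's inequality.** Let $p\in\mathcal P_M$ with $\|p\|_2=1$. Summing (4) over the sampling points gives

$$\sum_{j=1}^r|p(x_j)|^2-r=\int W(y)\,|p(y)|^2\,dy .$$

Since $|p|^2$ is a probability density, Jensen's inequality and (3) yield

$$\exp\Big(t\,\Big|\sum_{j=1}^r|p(x_j)|^2-r\Big|\Big)\le\int e^{t|W|}\,|p|^2\le D\int\big(e^{tW}+e^{-tW}\big)=:Z. \tag{5}$$

The random variable $Z$ does not depend on $p$. By homogeneity, (1) can therefore fail only if $Z>e^{t\mu r}$.

**Step 2: The mean of $Z$.** For fixed $y$ the points $x_j-y$ are independent and uniform modulo $\mathbb Z^d$. We have $|tK|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. So by (2),

$$\mathbb E\,e^{\pm tW(y)}=\Big(\int e^{\pm tK}\Big)^r\le(1+Lt^2)^r\le e^{rLt^2}. \tag{6}$$

Integrating in $y$ gives $\mathbb E Z\le2De^{rLt^2}$. By Markov's inequality, (1) fails with probability at most

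$$2D\,e^{rLt^2-t\mu r}=2D\exp\Big(-\frac{r\mu^2}{4L}\Big).$$

If $\mathbf a$ is the coefficient vector of $p$, then $\sum_j|p(x_j)|^2=\langle\mathcal T\mathbf a,\mathbf a\rangle$ and $\|p\|_2=\|\mathbf a\|_2$. Thus (1) places the eigenvalues of $\mathcal T=\mathcal U^*\mathcal U$ in $[(1-\mu)r,(1+\mu)r]$, which gives both bounds on the condition numbers. ∎

REMARK: The function $W$ is a symbol of the error matrix, since $(\mathcal T-rI)_{kl}=\widehat W(k-l)$. This explains the gain over the entrywise method. Schur's test adds the absolute values of $D-1$ entries of typical size $\sqrt r$, for a total of order $D\sqrt r$. The value $W(y)$ adds the entries with their phases, and its standard deviation is at most $\sqrt{Lr}$.

## 4. A UNIVERSAL SAMPLING THEOREM AND EXAMPLES

Bass and Gröchenig also prove a maximal inequality [2, Theorem 5.1], which they use for a law of the iterated logarithm, and a sampling theorem for general function spaces [2, Theorem 6.1]. Both follow from the argument above, because an analogue of Lemma 2.1 is always available.

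**A General Framework.** Let $S\subseteq\mathbb R^d$ be compact, let $\nu$ be a probability measure with support $S$, and let $\mathcal B\neq\{0\}$ be a finite-dimensional space of continuous functions on $S$. We make two choices.

1. Choose $D_*$ such that $\|p\|_\infty^2\le D_*\|p\|_{2,\nu}^2$ for all $p\in\mathcal B$. This is possible because $\nu$ has full support, so that both sides are squares of norms on $\mathcal B$.

2. Choose a finite-dimensional space $\mathcal V$ of real continuous functions that contains $1$ and every $|p|^2$ with $p\in\mathcal B$. Their real span will do. Let $\phi_0=1,\phi_1,\dots,\phi_n$ be an orthonormal basis of $\mathcal V$ in $L^2(S,\nu)$, and put $L_*=\max_{x\in S}\sum_{m=0}^n\phi_m(x)^2$.

For points $x_1,x_2,\dots$ in $S$ define

$$\Delta_s=\sup_{p\in\mathcal B,\ \|p\|_{2,\nu}=1}\Big|\sum_{j=1}^s|p(x_j)|^2-s\Big| .$$

**Theorem 4.1.** *In this framework, let the $x_j$ be independent with distribution $\nu$. Then for all $r\in\mathbb N$ and $\lambda>0$,*

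$$\mathbb P\Big(\max_{s\le r}\Delta_s\ge\lambda\Big)\le2D_*\exp\Big(-\frac{\lambda^2}{4L_*(r+\lambda)}\Big). \tag{7}$$

*In particular, for $0<\mu<1$, inequality (1) holds for all $p\in\mathcal B$, with the norm $\|p\|_{2,\nu}$, with probability at least $1-2D_*\exp\big(-\frac{r\mu^2}{4L_*(1+\mu)}\big)$.*

*Proof.* Put $K(x,y)=\sum_{m=1}^n\phi_m(x)\phi_m(y)$. Orthonormality and the Cauchy–Schwarz inequality give

$$\int K(x,y)\,d\nu(x)=0,\qquad\int K(x,y)^2\,d\nu(x)=K(y,y)\le L_*,\qquad|K|\le L_* .$$

Expanding $|p|^2\in\mathcal V$ in the basis $(\phi_m)$ gives

$$|p(x)|^2-\|p\|_{2,\nu}^2=\int K(x,y)\,|p(y)|^2\,d\nu(y).$$

These relations replace (2) and (4). Now set

$$t=\frac{\lambda}{2L_*(r+\lambda)},\qquad W_s(y)=\sum_{j=1}^sK(x_j,y),\qquad Z_s=D_*\int\big(e^{tW_s}+e^{-tW_s}\big)\,d\nu .$$

As in (5) we have $e^{t\Delta_s}\le Z_s$. Since $|tK|\le 1$, the computation (6) gives $\mathbb EZ_r\le2D_*e^{rL_*t^2}$.

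For each $y$ the sequence $W_s(y)$ is a martingale. By convexity and Fubini's theorem, $Z_s$ is a nonnegative submartingale. Doob's inequality states that $\mathbb P(\max_{s\le r}Z_s\ge a)\le\mathbb EZ_r/a$ for $a>0$. Taking $a=e^{t\lambda}$ and using $rL_*t\le\lambda/2$, we obtain

$$\mathbb P\Big(\max_{s\le r}\Delta_s\ge\lambda\Big)\le2D_*e^{rL_*t^2-t\lambda}\le2D_*e^{-t\lambda/2},$$

which is (7). The last assertion is the case $\lambda=\mu r$. ∎

REMARKS: 1. Suppose that a basis $(e_k)$ of $\mathcal B$ satisfies $\alpha\|\mathbf a\|_2\le\|\sum_k a_ke_k\|_{2,\nu}\le\beta\|\mathbf a\|_2$ with $\alpha>0$, and let $\mathcal U_{jk}=e_k(x_j)$. Then the sampling inequality gives $\kappa(\mathcal U)^2=\kappa(\mathcal U^*\mathcal U)\le\frac{\beta^2(1+\mu)}{\alpha^2(1-\mu)}$.

2. The constants depend on the space $\mathcal B$, and in general its dimension alone cannot determine them. A function supported on a set of measure $\varepsilon$ vanishes at all $r$ points with probability at least $(1-\varepsilon)^r$.

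**Example 1.** *Trigonometric Polynomials with Arbitrary Integer Frequencies.* Let $\nu$ be Lebesgue measure on $[0,1]^d$, and let $\mathcal B$ be spanned by the exponentials with frequencies in a finite nonempty set $\Gamma\subseteq\mathbb Z^d$. Take for $\mathcal V$ the real trigonometric polynomials with frequencies in $\Gamma-\Gamma$. Then Theorem 4.1 holds with $D_*=\#\Gamma$ and $L_*=\#(\Gamma-\Gamma)$. For $\Gamma=I_M$, inequality (7) is [2, Theorem 5.1] with $A=2D$ and $B=1/(4L)$.

**Example 2.** *Spherical Harmonics.* Let $\nu$ be the normalized surface measure on the unit sphere in $\mathbb R^3$. Let $\mathcal B$ consist of the restrictions of polynomials of degree at most $M$, and $\mathcal V$ of the restrictions of real polynomials of degree at most $2M$. Both spaces are invariant under rotations. In each of them, the sum of the squared moduli of an orthonormal basis is therefore constant and equal to the dimension. Hence Theorem 4.1 holds with $D_*=(M+1)^2$ and $L_*=(2M+1)^2\le4D_*$.
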